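# When Can Delay Replace Storage? Equivalent Batteries and a Sell-Back Price Threshold for the End-User in Smart Grid

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** An end-user who trades energy with the grid can shift consumption with batteries or with flexible loads (FLs) that have hard deadlines. This article determines when one resource can replace the other. We consider lossless batteries and FL classes with power limits behind one meter, which buys at a time-varying price and sells at a fraction $\beta$ of it. Under a no-tie condition on the one-slot input statistics, the devices fall into pools that do not depend on capacities or deadlines. We prove that the system is equivalent to one independent battery per pool, to which each FL class contributes its mean demand times its deadline. The equivalence consists of two causal conversions of schedules, so it applies under any forecast information. It holds on every input sequence, up to a capacity margin that each device must exceed, a boundary term, and an error proportional to the number of atypical time blocks. For Markov-modulated inputs with smooth mean supply and large devices, we derive the exact leading term of the optimal profit loss, both online and with complete future information. For one battery and one FL class, with a continuous price independent of generation, we give an explicit threshold for $\beta$ and conditions under which it exists. Below it, storage and delay are interchangeable to leading order. Above it, neither can replace the other.

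**INDEX TERMS** Smart grid, energy trading, flexible loads, energy storage, virtual battery, resource pooling.

## I. INTRODUCTION

A battery moves energy to a later time, and a flexible load moves demand to a later time. Both let an end-user buy when prices are low and use more of its own renewable generation. The first costs money and the second costs comfort, so the user needs to know how much of one can be exchanged for the other.

Liu *et al.* [1] studied a user with a power-limited battery, a queue of FLs, and two-way trading at a reduced selling price. For independent and identically distributed (i.i.d.) inputs, they gave a Lyapunov algorithm with a profit gap of $O(1/V)$ when the capacity and the worst-case delay are both of order $V$. Their stated aims go further. They ask for a basis for sizing the battery and for guarantees under arbitrary input dynamics. They also describe the algorithm as approaching the full-information optimum when either the capacity *or* the delay grows. A single parameter $V$ cannot separate the two resources, so these questions were left unresolved.

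There are two obstacles. First, a deadline of $D$ slots adds $D$ dimensions to the state, since the age of every unserved demand matters. Second, power limits prevent us from simply adding the devices into one battery, while the difference between buying and selling prices prevents us from controlling them separately.

We show that the correct reduction lies between these extremes. Our results assume a no-tie condition called *regularity* (Section IV). The contributions are as follows.

- **An equivalence.** The devices split into pools, and the system behaves as one independent ideal battery per pool (Theorem 1). Schedules are converted causally in both directions, with a deterministic error bound. Under Hoeffding-type concentration, an error of $\varepsilon$ per slot needs a margin of only $O(\log(1/\varepsilon)+\sqrt{D\log(1/\varepsilon)})$ per device, for any forecast information (Corollary 1).
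- **The optimal trade-off.** For Markov-modulated inputs with smooth mean supply, we find the leading term of the optimal loss, with its constant (Theorem 2). Each pool contributes the inverse square of its total size. For i.i.d. inputs, under mild further conditions, each individual device needs only logarithmic size, and it does need that much (Proposition 1).
- **A threshold in the sell-back price.** For one battery and one FL class, with a continuous price independent of generation, we decide explicitly when the two form one pool (Theorem 3). Under the assumptions of Theorem 2, the loss is of order $(B+\bar aD)^{-2}$ with one pool and $B^{-2}+D^{-2}$ with two. Here $B$ is the capacity and $\bar a$ is the mean demand.

Section II reviews related work. Sections III and IV give the model and define the pools. Section V presents the algorithm and its analysis, Section VI gives an example, and Section VII concludes. The longer proofs are in the appendices.

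## II. RELATED WORK

Lyapunov methods were applied to delay-tolerant demand in [2], to storage in [3], and to both in [1], [4]. They give $O(1/V)$ upper bounds. Faster rates for a single battery appear in [5], and regret rates for trading with a single store appear in [6]. Threshold policies for deferrable demand under separate buying and selling prices are derived in [7].

A second line of work represents a collection of devices by a virtual battery. It gives inner and outer approximations of the feasible set [8]–[10], and exact aggregate models under suitable conditions [11], [12]. Madjidian *et al.* [13] showed that power-limited deferrable loads cannot causally emulate their full nominal battery, and Li *et al.* [14] studied the price of causality for fleets of resources. These works are the closest to ours in aim. They ask that every aggregate trajectory be realizable. We compare costs instead, and the aggregation then depends on the tariff. Table 1 summarizes the comparison.

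**TABLE 1.** Comparison with existing work.

| Reference | Devices | Type of result |
|---|---|---|
| [1]–[4] | Storage, FLs, or both | Upper bound on the cost gap |
| [5], [6] | One store | Rates of loss or regret |
| [8]–[14] | Fleets | Feasibility of aggregate trajectories |
| This article | Batteries and FLs with deadlines | Two-sided causal cost equivalence; leading term of the loss |

Several of our tools have antecedents. Balancing queues by a max-weight rule is the mechanism of resource pooling in heavy traffic [15], [16], and a state space collapse for demand dispatch is shown in [17]. The construction of pools is of the same type as Fujishige's decomposition of a polymatroid [18]. Lifshits and Setterqvist [19] found the tangent feedback law and its constant for a Brownian tracking problem, and estimated the noncausal constant numerically. Multiplier methods for offline storage control appear in [20]. We prove the single-battery estimates that we need, but regard them as auxiliary. The main new results are Theorems 1 and 3 and the resulting law for the joint system.

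## III. SYSTEM MODEL

Time is slotted, and $[x]_a^b$ denotes the projection of $x$ onto $[a,b]$. The input $\omega(t)$ of slot $t$ consists of the price $p(t)\in(0,p_{\max}]$, the renewable generation $e(t)$ net of inflexible demand, and the FL demands $a_i(t)$. Energy is bought at $p(t)$ and sold at $\beta p(t)$, where $0<\beta\le1$. There are $N$ devices, of two kinds.

- A *battery* has capacity $B_i$ and discharges $b_i(t)\in[-b_i^c,b_i^d]$ without losses.
- An *FL class* has demands $a_i(t)\in[0,d_i^{\max}]$ and service $d_i(t)\in[0,d_i^{\max}]$. Service is first-in first-out, and demand arriving in slot $t$ must be served by slot $t+D_i$.

With one device of each kind, this is the system of [1] with the delay bound imposed as a constraint. Table 2 puts both kinds in a common form.

**TABLE 2.** Common notation. Here $m_i=\mathbb E\,\alpha_i(t)$, and we assume $0<m_i<r_i$.

| | Consumption $w_i(t)$ | Range $r_i$ | Need $\alpha_i(t)$ | Backlog $Q_i(t)$ | Limit $H_i(t)$ | Size $H_i$ |
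|---|---|---|---|---|---|---|
| Battery | $b_i^d-b_i(t)$ | $b_i^c+b_i^d$ | $b_i^d$ | Empty space | $B_i$ | $B_i$ |
| FL class | $d_i(t)$ | $d_i^{\max}$ | $a_i(t)$ | Unserved demand | $\sum_{s=t-D_i+1}^{t}a_i(s)$ | $m_iD_i$ |

A schedule is feasible exactly when
$$Q_i(t)=Q_i(t-1)+\alpha_i(t)-w_i(t),\qquad 0\le w_i(t)\le r_i,\qquad 0\le Q_i(t)\le H_i(t).\tag{1}$$
We take $Q_i(0)=0$ and $a_i(s)=0$ for $s\le0$. For a set $S$ of devices, $r(S)$, $m(S)$, $H(S)$ and $\alpha(S,t)$ denote sums over $S$. Let $R=\sum_ir_i$. Let $\bar H$ be the sum of $B_i$ over batteries and $r_iD_i$ over FL classes, so the total backlog never exceeds $\bar H$.

Put $\tilde e(t)=e(t)+\sum b_i^d$, where the sum is over batteries. The net purchase is $\sum_iw_i(t)-\tilde e(t)$. Up to a term that no decision affects, total consumption $w$ costs
$$c_t(w)=\int_0^wp_t(z)\,dz,\qquad p_t(z)=\begin{cases}\beta p(t),&z\le\tilde e(t),\\ p(t),&z>\tilde e(t).\end{cases}\tag{2}$$

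## IV. PROBLEM FORMULATION AND POOLS

Let $\mathbb F$ be any filtration to which the inputs are adapted. The natural filtration gives online control. Larger filtrations describe forecasts or complete future information. Maximizing profit is the following problem.

**Problem One:**
$$J_T=\inf\ \mathbb E\sum_{t=1}^Tc_t\Big(\sum_iw_i(t)\Big)\quad\text{over $\mathbb F$-adapted schedules satisfying (1).}$$

The pools are computed from a reference law for the input of one slot. For stationary inputs this is the marginal law.

Let $y_t^<(\nu)$ and $y_t^\le(\nu)$ be the lengths of the parts of $[0,R]$ on which $p_t(z)<\nu$ and $p_t(z)\le\nu$, respectively. For $u\in(0,1)$, let $\Lambda(u)$ be the least $\nu$ with $\mathbb E y_t^\le(\nu)\ge uR$. Define the *supply*
$$y_t(u)=[\zeta(u)]_{y_t^<(\Lambda(u))}^{y_t^\le(\Lambda(u))},$$
where $\zeta(u)$ is the least number in $[0,R]$ that makes $\mathbb Ey_t(u)=uR$. Thus $y_t(u)$ is the energy available at marginal price $\Lambda(u)$, and $\zeta$ only breaks ties at atoms of the price. The supply is nondecreasing in $u$, and hence continuous in $u$ in $L^1$.

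Given an ordered partition $\mathcal C_1,\dots,\mathcal C_K$ of the devices, put $R_k=r(\mathcal C_1\cup\dots\cup\mathcal C_k)$ and $R_0=0$. We assign the layer $(R_{k-1},R_k]$ of the price curve to $\mathcal C_k$, and define
$$c_{k,t}(w)=\int_0^wp_t(R_{k-1}+z)\,dz,\qquad W_{k,t}(u)=[y_t(u)-R_{k-1}]_0^{r(\mathcal C_k)}.$$
Then $W_{k,t}(u)$ minimizes $c_{k,t}(w)-\Lambda(u)w$ over $[0,r(\mathcal C_k)]$. Let $U_k$ be the nonempty compact interval of solutions of $\mathbb EW_{k,t}(u)=m(\mathcal C_k)$.

*Definition 1:* The system is *regular*, with *pools* $\mathcal C_1,\dots,\mathcal C_K$, if

- **(R1)** $\min U_k>\max U_{k+1}$ for all $k<K$;
- **(R2)** $\mathbb E\min\{r(S),W_{k,t}(u)\}>m(S)$ for all $u\in U_k$ and all nonempty $S\subsetneq\mathcal C_k$.

Condition (R1) orders the pools by the value they place on energy. Condition (R2) says that any part of a pool can catch up on its backlog when it is served first. Neither involves $B_i$ or $D_i$.

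*Lemma 1:* Fix the ranges $r_i$ and any law of $(p,\tilde e)$. The system is regular for Lebesgue-almost every vector $(m_i)$. The pools of a regular system are unique, and devices in earlier pools have duty cycles $m_i/r_i$ at least as large as those in later pools.

*Proof:* See Appendix A.

## V. EQUIVALENT BATTERY ANALYSIS

From now on the system is assumed to be regular.

### A. IDEAL BATTERIES

*Ideal battery $k$ of capacity $h$* is a single device obeying (1) with range $r(\mathcal C_k)$, need $\alpha(\mathcal C_k,t)$, constant limit $h$, and cost $c_{k,t}$. It has no deadline and does not interact with other pools.

**Problem Two:** Minimize the expected cost of ideal battery $k$ over $T$ slots and $\mathbb F$-adapted schedules. Denote the value by $J_{k,T}(h)$.

*Lemma 2:* For $w_k\in[0,r(\mathcal C_k)]$ and $\nu_1\ge\dots\ge\nu_K$,
$$\sum_k\Big\{\nu_kw_k+\min_x\,[c_{k,t}(x)-\nu_kx]\Big\}\ \le\ c_t\Big(\sum_kw_k\Big)\ \le\ \sum_kc_{k,t}(w_k).\tag{3}$$

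*Proof:* The set $A=\bigcup_k(R_{k-1},R_{k-1}+w_k]$ has length $w=\sum_kw_k$. Since $p_t$ is nondecreasing, $\int_0^wp_t\le\int_Ap_t$, which is the right inequality. Let $\nu(z)=\nu_k$ on layer $k$. This function is nonincreasing, so
$$\sum_k\nu_kw_k-c_t(w)\le\int_0^w(\nu-p_t)\le\int_0^R(\nu-p_t)^+=-\sum_k\min_x\,[c_{k,t}(x)-\nu_kx].\qquad∎$$

The right inequality can be strict, because a pool may use a cheap layer that another pool leaves idle. The key step below rewrites an arbitrary schedule so that the marginal values of the pools are ordered in every slot. The left inequality then shows that the coupling gave no advantage, apart from a capacity margin.

### B. BANDS AND GOOD BLOCKS

Choose $u_k^-<\min U_k$ and $u_k^+>\max U_k$. Write $W_{k,t}^\pm=W_{k,t}(u_k^\pm)$ and $\lambda_k^\pm=\Lambda(u_k^\pm)$. Consider the statistics
$$\alpha(\mathcal C_k,t)-W_{k,t}^-,\qquad W_{k,t}^+-\alpha(\mathcal C_k,t),\tag{4}$$
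$$\min\{W_{k,t}^-,r(S)\}+\alpha(\mathcal C_k\setminus S,t)-W_{k,t}^+,\qquad\emptyset\ne S\subsetneq\mathcal C_k.\tag{5}$$
Take $u_k^\pm$ close enough to $U_k$. By (R1), (R2) and continuity, $\lambda_k^-\ge\lambda_{k+1}^+$, and all these statistics have mean at least $2\delta$ for some $\delta\in(0,R]$. Fix such a choice.

Divide time into blocks of $n$ slots, and choose tolerances $\rho_i\ge0$. A block is *good* if every statistic in (4) and (5) has sum at least $\delta n$ over it, and $|H_i(t)-H_i|\le\rho_i$ for all $i$ throughout it. Other blocks, including an incomplete last block, are *bad*. Let $\mathcal N$ be the number of bad blocks up to time $T$, and put
$$M=14\sqrt N R^2n/\delta,\qquad h_i^\pm=H_i\pm(\rho_i+2M).$$

### C. POOLED TRADING AND SCHEDULING ALGORITHM

Suppose that all $h_i^-\ge0$. For $i\in\mathcal C_k$, put $\theta_i=h_i^-/h^-(\mathcal C_k)$, or use equal weights if the denominator is zero. Algorithm 1 turns any controllers for the ideal batteries into a controller for the real devices. It adds $O(N\log N)$ operations per slot.

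> **Algorithm 1** Pooled Trading and Scheduling
>
> Initialize $I_k=0$ and $P_i=0$. In each slot $t$, for each pool $k$:
>
> 1. **Plan.** Obtain the action $w_k'(t)$ of ideal battery $k$.
> 2. **Band.** Set $w_k(t)=[w_k'(t)+I_k(t-1)]_{W_{k,t}^-}^{W_{k,t}^+}$ and $I_k(t)=I_k(t-1)+w_k'(t)-w_k(t)$.
> 3. **Split.** Give $w_k(t)$ to the devices of $\mathcal C_k$, each up to $r_i$, in decreasing order of $\Delta_i(t-1)=P_i(t-1)-\theta_i\sum_{j\in\mathcal C_k}P_j(t-1)$. Call the amounts $\bar w_i(t)$, and set $P_i(t)=P_i(t-1)+\alpha_i(t)-\bar w_i(t)$.
> 4. **Clip.** Choose $w_i(t)$ so that $Q_i(t)=[Q_i(t-1)+\alpha_i(t)-\bar w_i(t)]_0^{H_i(t)}$.

### D. PERFORMANCE ANALYSIS

The main theorem is deterministic. The inputs need not follow the reference law.

*Theorem 1:* For a regular system there is a constant $\Gamma$, depending only on $N,R,\delta,p_{\max}$, such that the following hold for every input sequence and every $T$. Put $\mathrm{Err}=\Gamma(n\mathcal N+\bar H+M)$.

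(1). Suppose all $h_i^-\ge0$. Algorithm 1 converts any feasible schedules of the ideal batteries with capacities $h^-(\mathcal C_k)$ into a feasible schedule of the real system. The total cost increases by at most $\mathrm{Err}$.

(2). A causal procedure converts any feasible schedule of the real system into feasible schedules of the ideal batteries with capacities $h^+(\mathcal C_k)$. The total cost increases by at most $\mathrm{Err}$.

*Proof:* See Appendix B.

Call stationary inputs *concentrated* if there are $c_1,c_2>0$ such that, for all measurable $f$ with $|f|\le1$, all $l\ge1$ and all $x>0$,
$$\Pr\Big\{\Big|\sum_{t=1}^l\big(f(\omega(t))-\mathbb Ef\big)\Big|>x\Big\}\le c_1e^{-c_2x^2/l}.\tag{6}$$

*Corollary 1:* Let the inputs be concentrated and the system regular. There is a constant $C$, independent of $B_i$, $D_i$, $T$, $\varepsilon$ and $\mathbb F$, with the following property. For $0<\varepsilon<1/2$, let
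$$M_i=C\Big(\log(1/\varepsilon)+\sqrt{D_i\log(1/\varepsilon)}\Big),$$
where $D_i=0$ for batteries. Put $\eta_T=\varepsilon T+C(\bar H+\log(1/\varepsilon))$. Then
$$\sum_kJ_{k,T}\big(H(\mathcal C_k)+M(\mathcal C_k)\big)-\eta_T\ \le\ J_T\ \le\ \sum_kJ_{k,T}\big(H(\mathcal C_k)-M(\mathcal C_k)\big)+\eta_T.\tag{7}$$
The right inequality requires $H_i\ge M_i$ for all $i$. The left inequality requires no size condition.

*Proof:* See Appendix B.

Thus the same pools and the same capacities are correct for online control, for control with imperfect forecasts, and for control with complete future information.

We next evaluate the loss. Inputs are *Markov-modulated* if, given a stationary irreducible finite Markov chain $\chi_t$, they are independent with laws determined by $\chi_t$. The chain may be hidden or periodic. Define
$$\Phi=\sum_k\min\big\{\mathbb Ec_{k,t}(w):\ 0\le w\le r(\mathcal C_k),\ \mathbb Ew=m(\mathcal C_k)\big\},$$
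where $w$ ranges over functions of $\omega(t)$. Let $L^{\rm on}$ and $L^{\rm off}$ denote $\limsup_TJ_T/T-\Phi$ for online control and for complete information, respectively.

Let $Y_{k,t}(\nu)$ be the largest minimizer of $c_{k,t}(w)-\nu w$. We say that the mean supply is *smooth* if, for each $k$:

- the function $\mathbb EY_{k,t}(\nu)-m(\mathcal C_k)$ vanishes at some $\lambda_k$ and has derivative $\kappa_k>0$ there;
- the asymptotic variance $\sigma_k^2=\lim_TT^{-1}\operatorname{Var}\sum_{t\le T}\big(\alpha(\mathcal C_k,t)-Y_{k,t}(\lambda_k)\big)$ is positive.

*Theorem 2:* Let the inputs be Markov-modulated, the system regular, and the mean supply smooth. Keep the input law and the power limits fixed. Let the sizes grow so that $H_*=\min_kH(\mathcal C_k)\to\infty$ and $\min_iH_i/\log H_*\to\infty$. Then
$$L^{\rm on}\sim\frac{\pi^2}{2}\sum_{k=1}^K\frac{\sigma_k^4}{\kappa_k\,H(\mathcal C_k)^2},\qquad L^{\rm off}\sim\frac16L^{\rm on}.\tag{8}$$
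The lower bounds in (8) need only $H_*\to\infty$.

*Proof:* See Appendix C.

In particular, $\Phi$ is the limiting cost as capacities and deadlines grow. The online rate is approached by Algorithm 1 with the explicit controller of Appendix C.

### E. WHEN DELAY REPLACES STORAGE

*Theorem 3:* Let $N=2$, with duty cycles $q_i=m_i/r_i$ labelled so that $q_1>q_2$. Let $p$ be independent of $e$, with a continuous distribution function $F$ that is strictly increasing on an interval carrying all its mass. Put
$$\phi_1=\mathbb E[\tilde e]_0^{r_1}/r_1,\qquad\phi_2=\mathbb E[\tilde e-r_1]_0^{r_2}/r_2,$$
so that $\phi_1\ge\phi_2$. If $\phi_1>\phi_2$, also put
$$\varpi=\frac{q_1-q_2}{\phi_1-\phi_2},\qquad x_*=q_1-\phi_1\varpi,\qquad x^*=x_*+\varpi.$$

(1). If $x_*>0$ and $x^*<1$, define
$$\beta^*=\frac{F^{-1}(x_*)}{F^{-1}(x^*)}.\tag{9}$$
The system is regular with one pool for $\beta<\beta^*$, and regular with two pools for $\beta>\beta^*$.

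(2). If $\phi_1=\phi_2$, or $x_*<0$, or $x^*>1$, the system is regular with two pools for every $\beta$.

*Proof:* See Appendix D.

Consider one battery and one FL class with mean demand $\bar a$, under the assumptions of Theorems 2 and 3(1). For explicit positive constants depending on $\beta$,
$$L^{\rm on}\sim\frac{A_0}{(B+\bar aD)^2}\quad(\beta<\beta^*),\qquad L^{\rm on}\sim\frac{A_1}{B^2}+\frac{A_2}{D^2}\quad(\beta>\beta^*).$$
The reason is that a wide spread creates many slots in which the user neither buys nor sells. In those slots the generation can be divided between battery and load at no cost, which moves backlog between them.

For $\beta>\beta^*$ and any sufficiently large fixed $D$, (8) keeps $L^{\rm on}-L^{\rm off}$ bounded away from zero as $B\to\infty$. The same holds with $B$ and $D$ exchanged. So in this regime no online algorithm reaches the full-information optimum by enlarging only one resource. Even inside a pool, no device can be very small.

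*Proposition 1:* Let the inputs be i.i.d. and the system regular. Suppose that demands are independent of the price and $\beta\operatorname{ess\,sup}p>\operatorname{ess\,inf}p$. Then $L^{\rm on}\ge L^{\rm off}\ge e^{-C(1+H_i)}$ for every device $i$, with $C$ independent of the sizes.

Combining this with smoothness, Corollary 1 and Theorem 2 gives a sizing rule. For a small loss $\varepsilon$, it is necessary and sufficient, up to constant factors, that every *pool* have size $\varepsilon^{-1/2}$ and every *device* have size $\log(1/\varepsilon)$.

Algorithm 1 uses statistics of the input. In the long run they can be dispensed with, although the standard argument for this is not computationally efficient.

*Proposition 2:* For fixed devices, a single online policy that does not use the input law attains the optimal long-run expected cost for all Markov-modulated inputs.

*Proofs:* See Appendix D.

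## VI. NUMERICAL EXAMPLE

The values below are evaluations of the formulas, not simulations. From [1] we take $b^c=b^d=3.8$, $d^{\max}=2.5$, $\bar a=0.5$, and the price range $[0.07,0.29]$. We take prices i.i.d. uniform on this range, demands independent and uniform on $[0,1]$, and $e(t)=0.55$.

Then $q_1=0.5$, $q_2=0.2$, $\phi_1=0.572$ and $\phi_2=0$. Hence $x_*=0.2$, $x^*=0.724$ and $\beta^*=0.497$.

**TABLE 3.** Leading term of the optimal online loss per slot.

| $\beta$ | Pools | Prices $\lambda_k$ | Loss |
|---|---|---|---|
| 0.8 | {battery}, {FL} | 0.157, 0.114 | $17.7/B^2+2.04/D^2$ |
| 0.4 | {battery, FL} | 0.099 | $4.25/(B+0.5D)^2$ |

At $\beta=0.8$, the value used in [1], the two resources must be sized separately. At $\beta=0.4$, two more slots of delay replace one unit of capacity.

## VII. CONCLUSION

For regular systems, batteries and deadline-constrained loads behind one meter reduce to independent ideal batteries, up to explicit margins and under any forecast information. The tariff decides which devices share a battery. For smooth Markov-modulated inputs, this gives the leading term of the optimal loss and a sizing rule. The results do not cover ties, such as $\beta=\beta^*$, or batteries with conversion losses. The margins have not been optimized for small devices.

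## APPENDIX A
## PROOF OF LEMMA 1

Let $G(z,u)=\mathbb E\min\{z,y_t(u)\}$. It is concave in $z$, and continuous and nondecreasing in $u$. Suppose the first $k-1$ pools have been chosen. For a nonempty set $S$ of unassigned devices, put
$$G_S(u)=G(R_{k-1}+r(S),u)-G(R_{k-1},u).$$
This rises continuously from $0$ to $r(S)$. Let $u(S)$ be the least solution of $G_S(u)=m(S)$, and choose $\mathcal C_k$ to maximize $u(S)$.

Only finitely many functions $G_S$ can occur, and each is flat at only countably many levels. So outside a null set of vectors $m$, all the equations have unique solutions. Also, $u(S)$ is strictly increasing in $m_i$ for $i\in S$ and does not depend on the other $m_i$. By Fubini's theorem, outside another null set the values $u(S)$ at each stage are distinct. Then
$$G_S(u(\mathcal C_k))>m(S)\qquad\text{for all }S\ne\mathcal C_k.$$
For $S\subsetneq\mathcal C_k$ this is (R2). For $S=\mathcal C_k\cup\mathcal C_{k+1}$, subtracting the equation for $\mathcal C_k$ gives (R1).

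Conversely, take a regular partition, $u=\min U_1$, and a nonempty $S\ne\mathcal C_1$. Concavity, (R1) and (R2) give
$$G(r(S),u)\ge\sum_k\big[G(R_{k-1}+r(S\cap\mathcal C_k),u)-G(R_{k-1},u)\big]>m(S).$$
So the construction must select $\mathcal C_1$. The same argument applies to the later pools, which proves uniqueness.

Finally, let $i\in\mathcal C_k$ and $j\in\mathcal C_l$ with $k<l$. Take $u_k\in U_k$, and put $q=\Pr\{y_t(u_k)>R_k\}$. Applying (R2) to $\mathcal C_k\setminus\{i\}$ and to $\{j\}$, with equality in the case of a singleton pool, gives $m_i\ge qr_i$ and $m_j\le qr_j$. ∎

## APPENDIX B
## PROOF OF THEOREM 1 AND COROLLARY 1

In the lemmas and the proof of Theorem 1, implied constants depend only on $N,R,\delta,p_{\max}$.

*Lemma 3 (Clipping):* Consider one real or ideal device. Let $\bar w(t)\in[0,r]$ be a plan whose backlog $\bar Q(t)$ starts anywhere and may violate the limits. From any feasible $Q(0)$, the Clip step produces a feasible schedule with
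$$\sum_{t\le T}|w(t)-\bar w(t)|\le|Q(0)-\bar Q(0)|+2r\,\#\{0\le t\le T:\bar Q(t)\notin[0,H(t)]\}.$$

*Proof:* Clipping at $0$ gives $w(t)=Q(t-1)+\alpha(t)\in[0,\bar w(t)]$. Clipping at $H(t)$ gives
$$\bar w(t)\le w(t)\le H(t-1)+\alpha(t)-H(t).$$
The last expression equals $\alpha(t)$ or $a(t-D)$, so it is at most $r$. This proves feasibility.

The difference $X(t)=Q(t)-\bar Q(t)$ is the projection of $X(t-1)$ onto $[-\bar Q(t),H(t)-\bar Q(t)]$. Let $X'(t)$ be the projection of $0$ onto the same interval. Then
$$|X(t)-X(t-1)|+|X(t)-X'(t)|=|X(t-1)-X'(t)|\le|X(t-1)-X'(t-1)|+|X'(t)-X'(t-1)|.$$
The endpoints of the interval move by at most $r$ per slot. So the last term is at most $r$, and it vanishes if $\bar Q$ is feasible at both times. Now sum over $t$, using $|X(0)-X'(0)|\le|Q(0)-\bar Q(0)|$. ∎

*Lemma 4 (Counting):* Let $z_0=0$, $z_j\ge0$, $\Theta\ge0$ and $0<a\le A$. Suppose $z_j\le z_{j-1}+A$ for every block $j$, and $z_j\le z_{j-1}-a$ when block $j$ is good and $z_{j-1}>\Theta$. Then $z_j\le\Theta+A+A\mathcal N$ always, and $z_{j-1}<\Theta+2A$ for all but $(1+A/a)\mathcal N$ blocks.

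*Proof:* Put $z_j'=(z_j-\Theta-A)^+$. A bad block increases $z'$ by at most $A$, and a good block gives $z_j'\le(z_{j-1}'-a)^+$. Hence $z_j'\le A\mathcal N$, and at most $A\mathcal N/a$ good blocks start with $z'\ge a$. ∎

*Lemma 5 (Band):* Fix a pool and omit its index where convenient. Let $w'(t)\in[0,r(\mathcal C)]$ have backlog $Q'(t)\in[0,\bar H]$, with $Q'(0)=0$ and $Q'(t)\le h$ in good blocks. Let $w(t)$ be the output of the Band step, and let $Q(t)=Q'(t)+I(t)$ be its backlog. Then:

(i) $-4Rn\le Q(t)\le h+4Rn$ outside $O(\mathcal N)$ blocks.

(ii) There are $\nu(t)\in[\lambda^-,\lambda^+]$ such that $w(t)$ minimizes $c_{k,t}(x)-\nu(t)x$ and
$$\sum_{t\le T}\nu(t)\big(w'(t)-w(t)\big)\ge-p_{\max}\big(\bar H+(2+\mathcal N)Rn\big).$$

*Proof:* By construction, $I(t)>0$ implies $w(t)=W_t^+$, and $I(t)<0$ implies $w(t)=W_t^-$.

Suppose a good block starts with $Q>h+Rn$. Then $Q(t)>h\ge Q'(t)$ throughout it, so $w(t)=W_t^+$. By (4), $Q$ falls by at least $\delta n$ over the block. Similarly, $Q$ rises by at least $\delta n$ in a good block that starts below $-Rn$. Apply Lemma 4 to $(Q-h)^+$ and to $(-Q)^+$ at block ends, with $\Theta=A=Rn$ and $a=\delta n$. Since $Q$ moves by at most $Rn$ within a block, we obtain (i). We also obtain $Q(T)\ge-(2+\mathcal N)Rn$.

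For (ii), take $\nu(t)=\lambda^+$ if $I(t)>0$ and $\nu(t)=\lambda^-$ if $I(t)<0$. If $I(t)=0$, a suitable price exists because $W_t^-\le w(t)\le W_t^+$ and $c_{k,t}$ is convex. In every case, $\nu(t)$ is a subgradient at $I(t)$ of the convex function $\varphi(I)=\max\{\lambda^-I,\lambda^+I\}$. Hence
$$\sum_t\nu(t)\big(I(t)-I(t-1)\big)\ge\varphi(I(T))\ge-p_{\max}(-I(T))^+.$$
Finally, $I(T)\ge Q(T)-\bar H$. ∎

*Lemma 6 (Split):* For any sequence $w(t)\in[W_t^-,W_t^+]$, the Split step keeps the Euclidean norm $\|\Delta(t)\|$ at most $10\sqrt NR^2n/\delta$ outside $O(\mathcal N)$ blocks.

*Proof:* The increment of $\Delta$ has coordinates
$$\alpha_i(t)-\bar w_i(t)-\theta_i\big(\alpha(\mathcal C,t)-w(t)\big).$$
They sum to zero and have norm at most $2R$, for any division of $w(t)$ among the devices. The Split step minimizes the inner product of this increment with $\Delta(t-1)$.

Consider a good block that starts at $\Delta^0$. Let $\xi(t)$ be the increment that would result from always using the priority order of $\Delta^0$. If $S$ is a nonempty proper initial segment of that order, then
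$$\sum_{i\in S}\xi_i(t)\le\alpha(S,t)-\min\{W_t^-,r(S)\}+\theta(S)\big(W_t^+-\alpha(\mathcal C,t)\big).$$
By (4), the last bracket has a positive sum over the block, so we may replace $\theta(S)$ by $1$ after summing. By (5), the sum is then at most $-\delta n$. Summation by parts over the ordered coordinates gives
$$\Big\langle\Delta^0,\sum_t\xi(t)\Big\rangle\le-\delta n\big(\max_i\Delta_i^0-\min_i\Delta_i^0\big)\le-\delta n\|\Delta^0\|/\sqrt N,$$
where the last step uses $\sum_i\Delta_i^0=0$.

In the $l$th slot of the block, $\|\Delta(t-1)-\Delta^0\|\le2R(l-1)$. The minimizing property therefore yields
$$\|\Delta(t)\|^2\le\|\Delta(t-1)\|^2+2\langle\Delta^0,\xi(t)\rangle+4R^2(2l-1).$$
So the squared norm at the end of the block is at most
$$\|\Delta^0\|^2-2\delta n\|\Delta^0\|/\sqrt N+4R^2n^2.$$
If $\|\Delta^0\|>\Theta=4\sqrt NR^2n/\delta$, the norm falls by at least $a=\delta n/(2\sqrt N)$. Apply Lemma 4 with $A=2Rn$. Outside $O(\mathcal N)$ blocks, the norm stays below $\Theta+3A\le10\sqrt NR^2n/\delta$. ∎

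*Proof of Theorem 1(1):* Apply Lemma 5 with $h=h^-(\mathcal C_k)$. Convexity gives
$$c_{k,t}(w_k')\ge c_{k,t}(w_k)+\nu_k(t)(w_k'-w_k).$$
By Lemma 5(ii) and the right side of (3), the real cost of the plan $(\bar w_i)$ exceeds the total ideal cost by $O(n\mathcal N+\bar H+M)$ at most.

We have $P_i=\theta_iQ+\Delta_i$, where $Q$ is the backlog of the pool in Lemma 5. Lemmas 5(i) and 6 give $P_i(t)\in[-M,h_i^-+M]$ outside $O(\mathcal N)$ blocks. In the good blocks among those that remain,
$$0\le P_i(t)+M\le H_i-\rho_i\le H_i(t).$$
Apply Lemma 3 with $\bar Q=P_i+M$. The Clip step gives a feasible schedule and changes total consumption by $O(M+n\mathcal N)$. Since $c_t$ is $p_{\max}$-Lipschitz, the claim follows.

*Proof of Theorem 1(2):* Given a real schedule, let $w_k'(t)$ be the total consumption of pool $k$. Its backlog is at most $h=H(\mathcal C_k)+\rho(\mathcal C_k)$ in good blocks. Apply the Band step and Lemma 5.

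Since $\lambda_k^-\ge\lambda_{k+1}^+$, the prices satisfy $\nu_1(t)\ge\dots\ge\nu_K(t)$. The left side of (3) gives
$$c_t\Big(\sum_kw_k'(t)\Big)\ge\sum_k\Big\{c_{k,t}(w_k(t))+\nu_k(t)\big(w_k'(t)-w_k(t)\big)\Big\}.$$
By Lemma 5(ii), the total ideal cost of the plans $w_k$ exceeds the real cost by $O(n\mathcal N+\bar H+M)$ at most. By Lemma 5(i), their backlogs, shifted by $M$, lie in $[0,h^+(\mathcal C_k)]$ outside $O(\mathcal N)$ blocks. Lemma 3 makes them feasible at a further cost of $O(M+n\mathcal N)$. Every step is causal. ∎

*Proof of Corollary 1:* Take $n=\lceil C'\log(1/\varepsilon)\rceil$ and $\rho_i=C'\sqrt{D_i\log(1/\varepsilon)}$. By (6) and a union bound, a complete block after slot $\max_iD_i$ is bad with probability at most $\varepsilon/\Gamma$, if $C'$ is large enough. Hence
$$\mathbb E[n\mathcal N]\le\varepsilon T/\Gamma+\max_iD_i+2n.$$
Both conversions preserve $\mathbb F$-adaptedness, and $J_{k,T}(h)$ is nonincreasing in $h$. Taking expectations in Theorem 1 proves (7). ∎

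## APPENDIX C
## PROOF OF THEOREM 2

### A. REDUCTION TO ONE BATTERY

Let $\mathcal G_t$ contain the inputs and the chain up to time $t$, and any independent randomization. For bounded $f$, the Poisson equation of the finite chain gives
$$f(\omega(t))-\mathbb Ef=Z_t+V(\chi_{t-1})-V(\chi_t),\tag{10}$$
where $Z_t$ is a $\mathcal G_t$-martingale difference and $\|V\|_\infty=O(\|f\|_\infty)$. Azuma's inequality then proves (6).

Use Corollary 1 with $\varepsilon=H_*^{-3}$. The error per slot is negligible in (8). We have $M(\mathcal C_k)=o(H(\mathcal C_k))$ whenever $H_*\to\infty$, and $M_i=o(H_i)$ under the additional size condition.

It remains to treat one ideal battery of capacity $h\to\infty$. We show that its loss is asymptotic to $\pi^2\sigma^4/(2\kappa h^2)$ online and to $\pi^2\sigma^4/(12\kappa h^2)$ offline. The estimates hold for both upper and lower limits in $T$.

Omit the pool index, and put
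$$\mu(\nu)=\mathbb EY_t(\nu)-m,\qquad x_t=w_t-Y_t(\lambda),\qquad\mathcal E_t=c_t(w_t)-c_t(Y_t(\lambda))-\lambda x_t\ge0.$$
Write $\langle\cdot\rangle$ for the expected average over $T$ slots. We omit terms that vanish as $T\to\infty$ with $h$ fixed. If $\mathbb E|Q_T|$ stays bounded, then $\langle x_t\rangle=0$, so the loss is $\langle\mathcal E_t\rangle$.

### B. ONLINE CONTROL

Since $-Y_t(\nu)$ is the derivative of $\min_w[c_t(w)-\nu w]$ almost everywhere, for all $v$ we have
$$\mathcal E_t\ge vx_t-\psi_t(v),\qquad\psi_t(v)=\int_0^v\big(Y_t(\lambda+s)-Y_t(\lambda)\big)\,ds.\tag{11}$$
Equality holds if $w_t=Y_t(\lambda+v)$.

For $\gamma,\vartheta>0$ and $1\le A\le\log^2h$, define
$$f(y)=\gamma\vartheta\,\big[\tan\vartheta(y-\tfrac12)\big]_{-A}^A,\qquad g(y)=\gamma\vartheta^2+f(y)^2/\gamma,\qquad v_t=f(Q_{t-1}/h)/h.$$
Here $f$ is extended as a constant beyond the first clipping point on each side. Then $f'\le g$ almost everywhere, with equality where $f$ is not clipped. Both $f$ and $g$ have supremum and Lipschitz constant $O(A^3)$.

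We use an averaging fact. Suppose $\phi(y,j)$ is bounded and $\ell$-Lipschitz in $y$, and an adapted sequence $y_t$ has increments at most $d$. Replacing $\phi(y_{t-1},\chi_{t-1})$ by its stationary average over the second argument changes $\langle\cdot\rangle$ by $O(\ell d)$. To see this, solve the Poisson equation for each $y$ and telescope.

Apply (10) to $\alpha_t-Y_t(\lambda)$. Then $\mathbb EZ_t^2=\sigma^2$, and $\tilde Q_t=Q_t+V(\chi_t)$ has increments $Z_t-x_t$. Let $\hat f$ be an antiderivative of $f$. With $f$ and $g$ evaluated at $\tilde Q_{t-1}/h$, Taylor's formula gives
$$\hat f(\tilde Q_t/h)-\hat f(\tilde Q_{t-1}/h)\le\frac{f\,(Z_t-x_t)}h+\frac{g\,(Z_t-x_t)^2}{2h^2}+O(A^3h^{-3}).$$
Average this inequality. The left side telescopes, and the term $fZ_t$ has mean zero. Replace $\tilde Q$ by $Q$ in $f$ and $g$, and apply the averaging fact to $g\,\mathbb E[Z_t^2\mid\chi_{t-1}]$. We get
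$$\langle v_tx_t\rangle\le\frac{\sigma^2}{2h^2}\langle g\rangle+O(A^3)\big(h^{-3}+h^{-2}\langle|x_t|\rangle\big).\tag{12}$$
The reverse inequality, with the error subtracted, holds if $f$ is not clipped on a neighborhood of the range of $Q/h$.

The function $\mathbb E[\psi_t(v)\mid\chi_{t-1}=j]$ has derivative bounded in absolute value by $|\mu(\lambda+v)|/\Pr\{\chi=j\}$. This is $O(A/h)$ on the range of $v_t$, and $v_t$ moves by $O(A^2/h^2)$ per slot. The averaging fact gives
$$\langle\psi_t(v_t)\rangle=(1+o(1))\frac{\kappa}{2h^2}\langle f^2\rangle+O(A^3h^{-3}).\tag{13}$$
Also,
$$\sigma^2g-\kappa f^2=\sigma^2\gamma\vartheta^2+(\sigma^2/\gamma-\kappa)f^2.\tag{14}$$

*Lower bound.* Fix $\vartheta<\pi$ and $\gamma<\sigma^2/\kappa$. Take a constant $A$ so large that $f$ is not clipped near $[0,1]$. We may restrict attention to feasible online policies with $\langle\mathcal E_t\rangle=O(h^{-2})$. Taking $v=\pm1/h$ in (11) gives
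$$|x_t|\le h\mathcal E_t+Y_t(\lambda+1/h)-Y_t(\lambda-1/h),$$
so $\langle|x_t|\rangle=O(1/h)$. Now (11), the reverse of (12), (13) and (14) give
$$\langle\mathcal E_t\rangle\ge\sigma^2\gamma\vartheta^2/(2h^2)-O(h^{-3}).$$
Let $\vartheta\uparrow\pi$ and $\gamma\uparrow\sigma^2/\kappa$.

*Upper bound.* Fix $\vartheta>\pi$ and $\gamma>\sigma^2/\kappa$, and take $A=\log^2h$. Use the plan
$$w_t=Y_t\big(\lambda+f(Q_{t-1}/h)/h\big),$$
where $Q_t$ is its own unconstrained backlog, started at $h/2$.

Put $\eta=\frac12-\frac\pi{2\vartheta}>0$ and $\bar v=\gamma\vartheta A/h$. Whenever $Q_{t-1}\ge(1-\eta)h$, the increment is $\alpha_t-Y_t(\lambda+\bar v)$. This sequence has mean at most $-cA/h$, where $c$ denotes positive constants independent of $h$. Consider the last time at which the backlog was below $(1-\eta)h$. By (6), for $z\ge0$ and large $h$,
$$\Pr\{Q_t>h+z\}\le\sum_{l\ge1}c_1\exp\Big(-\frac{c\,(\eta h/2+z+cAl/h)^2}{l}\Big)=O(h^2)\,e^{-cA(1+z/h)}.$$
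The same bound holds for $\Pr\{Q_t<-z\}$. Thus $\mathbb E|Q_T|$ stays bounded, and by Lemma 3 clipping the plan costs $o(h^{-2})$ per slot.

The plan gives equality in (11), and $\langle|x_t|\rangle=O(A/h)$. By (12)–(14), its loss is at most
$$\sigma^2\gamma\vartheta^2/(2h^2)+O(A^4h^{-3}).$$
Let $\vartheta\downarrow\pi$ and $\gamma\downarrow\sigma^2/\kappa$.

### C. COMPLETE FUTURE INFORMATION

For each price $\nu$, define $Q_0^\nu=0$ and
$$\tilde q_t(\nu)=Q_{t-1}^\nu+\alpha_t-Y_t(\nu),\qquad Q_t^\nu=[\tilde q_t(\nu)]_0^h.$$
Let $O_t(\nu)=(\tilde q_t(\nu)-h)^+$ and $U_t(\nu)=(-\tilde q_t(\nu))^+$. We claim that, on every input sequence,
$$\min\sum_{t\le T}\mathcal E_t=\sum_{t\le T}\Big(\int_\lambda^\infty O_t(\nu)\,d\nu+\int_{-\infty}^\lambda U_t(\nu)\,d\nu\Big).\tag{15}$$

Let $\mathcal V_t(q)$ be the least cost of reaching backlog $q$ at time $t$. It is convex. By induction, $\tilde q_t(\nu)$ minimizes $\mathcal V_t(q)+\nu q$ before the constraint $q\in[0,h]$ is imposed at time $t$, and $Q_t^\nu$ minimizes it afterwards. The increase in the minimum caused by this constraint vanishes for some $\nu$, and has derivative $U_t(\nu)-O_t(\nu)$ almost everywhere. Since $\tilde q_t$ is nonincreasing in $\nu$, the increase at $\nu=\lambda$ is the $t$th summand in (15). Summing proves the claim.

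Fix $\nu>\lambda$ close to $\lambda$, and write $\mu=\mu(\nu)>0$. Consider the matrix with entries
$$\Pr\{\chi_t=j'\mid\chi_{t-1}=j\}\ \mathbb E\big[e^{\tau(\alpha_t-Y_t(\nu))}\mid\chi_t=j'\big].$$
By the standard perturbation of a simple Perron eigenvalue [21, Ch. XI], the logarithm of that eigenvalue is
$$-\mu\tau+\sigma^2(\nu)\tau^2/2+O(\tau^3),$$
uniformly for $\nu$ near $\lambda$. Here $\sigma^2(\nu)$ is the asymptotic variance of the increments, and it tends to $\sigma^2$ as $\nu\to\lambda$. So the eigenvalue equals $1$ at some $\tau=(2+o(1))\mu/\sigma^2$, with a right eigenvector $\iota(j)=1+O(\tau)$. For this $\tau$,
$$\mathbb E\big[\iota(\chi_t)e^{\tau\tilde q_t(\nu)}\mid\mathcal G_{t-1}\big]=\iota(\chi_{t-1})e^{\tau Q_{t-1}^\nu}.$$
Averaging and telescoping gives $e^{\tau h}\langle O_t\rangle=(1+O(\tau))\langle U_t\rangle$. Conservation of backlog gives $\langle U_t\rangle=\langle O_t\rangle+\mu$. Therefore
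$$\langle O_t(\nu)\rangle=\frac{\mu}{e^{\tau(h+O(1))}-1}.$$

The function $O_t(\nu)$ is bounded, nonincreasing in $\nu$, and zero for $\nu\ge p_{\max}$. So prices above $\lambda+s_0$ contribute an exponentially small amount, for any small fixed $s_0>0$. Let $h\to\infty$ and then $s_0\downarrow0$. The first integral in (15), per slot, is asymptotic to
$$\int_0^\infty\frac{\kappa s\,ds}{e^{2\kappa sh/\sigma^2}-1}=\frac{\pi^2\sigma^4}{24\kappa h^2}.$$
The same argument, with the two boundaries exchanged, gives the same value for the second integral. ∎

## APPENDIX D
## PROOF OF THEOREM 3 AND PROPOSITIONS 1 AND 2

*Proof of Theorem 3:* Let $\bar q=(m_1+m_2)/R$ and $\lambda=\Lambda(\bar q)$. Put $x=F(\lambda)$ and $x'=F(\lambda/\beta)$. Almost surely, the supply $y_t(\bar q)$ equals $R$ if $p\le\lambda$, equals $[\tilde e]_0^R$ if $\beta p\le\lambda<p$, and is zero otherwise. Give device 1 the first layer. The mean supply in layer $k$, divided by $r_k$, is
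$$g_k=x+\phi_k(x'-x),\qquad\text{and}\qquad r_1g_1+r_2g_2=r_1q_1+r_2q_2.$$

If $g_1>q_1$, then (R2) holds for the single pool and $S=\{1\}$. It also holds for $S=\{2\}$, because $\mathbb E\min\{r_2,y_t(\bar q)\}\ge r_2\bar q>m_2$. If $g_1<q_1$, then $g_2>q_2$. So $U_1$ lies strictly above $\bar q$ and $U_2$ strictly below it, which is (R1) for two pools.

The sign of $g_1-q_1$ is that of $(\phi_1-\phi_2)(x'-x)-(q_1-q_2)$. This is negative if $\phi_1=\phi_2$. Otherwise it is the sign of $z=x'-x-\varpi$. In that case $\bar\phi=(r_1\phi_1+r_2\phi_2)/R$ lies in $(0,1)$, and
$$x=x_*-\bar\phi z,\qquad x'=x^*+(1-\bar\phi)z.$$
If $x_*<0$ or $x^*>1$, these identities force $z<0$. This proves (2).

In case (1), $z>0$ implies $\lambda<F^{-1}(x_*)$ and $\lambda/\beta>F^{-1}(x^*)$, so $\beta<\beta^*$. Likewise, $z<0$ implies $\beta>\beta^*$, and $z=0$ implies $\beta=\beta^*$. The three cases are exhaustive, which proves (1). ∎

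*Proof of Proposition 1:* Take $\lambda_k=\Lambda(u_k)$ with $u_k\in U_k$. These prices are nonincreasing in $k$. Let $\mathcal E_t$ be the middle term of (3) minus its left term, with $\nu_k=\lambda_k$ and $w_k$ the consumption of pool $k$. It is nonnegative for every action. Since backlogs are bounded, its long-run expected average is the loss.

Let $i\in\mathcal C_k$. By the hypotheses, for some $s>0$ one of the events
$$\{p\le\lambda_k-s,\ \alpha_i\le m_i\},\qquad\{\beta p\ge\lambda_k+s,\ \alpha_i\ge m_i\}$$
has probability $q>0$. On the first event, comparison with the action that raises $w_i$ to $r_i$ gives $\mathcal E_t\ge s(r_i-w_i)$. On the second, lowering $w_i$ to zero gives $\mathcal E_t\ge sw_i$.

The backlog of device $i$ is at most $H_ir_i/m_i$. So over $l$ consecutive occurrences of the event, every feasible schedule has
$$\sum_t\mathcal E_t\ge s\big(l\min\{m_i,r_i-m_i\}-H_ir_i/m_i\big).$$
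This is at least $s$ for some $l=O(1+H_i)$. Dividing time into runs of length $l$ shows that the loss is at least $sq^l/l$. ∎

*Proof of Proposition 2:* For each $l$, take a countable family of online rules for $l$ slots that is dense in $L^1$ under every input law. Piecewise linear rules with rational data will do. Clip each rule from zero backlog. Clipping is continuous and leaves feasible schedules unchanged, so the infimum of the expected costs in this family is $J_l$.

By Lemma 3, the real system can follow such a schedule from any state at an extra cost of at most $p_{\max}\bar H$. Define the *score* of a rule on a window of $l$ inputs as $(\text{cost}+p_{\max}\bar H)/l$.

Enumerate all the rules. In the epoch $2^j\le t<2^{j+1}$, consider those among the first $j$ that have $l\le j$. Select the one with the least average score over all windows of the previous epoch. Run it repeatedly, starting at a uniformly random offset in $\{0,\dots,l-1\}$. Averaged over the offset, its cost up to any time in the epoch is at most the sum of its window scores plus $O(j+\bar H)$.

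For a fixed rule, a sum of $t$ consecutive window scores differs from its mean by $O(\sqrt{lt})$ in $L^2$. Indeed, the conditional means given the starting state are controlled by the Poisson equation, and the remainders are uncorrelated at lags of $l$ or more. Summing over the candidates bounds the expected effect of selection by $O(j^{3/2}2^{j/2})=o(2^j)$.

The long-run expected cost is therefore at most
$$\inf_l\frac{J_l+p_{\max}\bar H}{l}\le\liminf_T\frac{J_T}T.$$
No online policy does better. ∎
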